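# Global Bounds for the Wasserstein Information Metric on Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein information matrix turns a Gaussian mixture model into a Riemannian manifold. We compare its geodesic distance $d_W$ with the Wasserstein distance $W_2$ between the mixtures. Suppose the components have covariance $\sigma^2I_n$, and every point in the convex hull of the means lies within distance $H$ of a mean. We prove that
$$W_2\le d_W\le C\,(n+H^2/\sigma^2)^4\,e^{H^2/4\sigma^2}\,W_2$$
with an absolute constant $C$. The bound is independent of the number of components, their weights and their spread. The exponential factor is optimal, and the dependence on the dimension cannot be removed. It follows that the Gaussian-smoothed Wasserstein distance is equivalent to a length metric, uniformly in $\sigma$. We also find the continuum limit of $d_W$ on cubic lattices, for every ratio of spacing to standard deviation.

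## 1. Introduction

Optimal transport gives the space of probability densities a Riemannian structure whose geodesic distance is $W_2$ [2, 20]. In a parametric family, this structure is represented by the Wasserstein information matrix (WIM), the pullback of the metric tensor [5, 14]. The WIM defines natural gradient methods, projected gradient flows and a geodesic distance between parameters. That distance equals $W_2$ for displacement convex families, such as the Gaussians. In other families it can be much larger.

Gaussian mixture models (GMMs) are the basic example. Li and Zhao [15] studied mixtures on the line whose means form a lattice of spacing $h$. They showed that as $\sigma\to0$ the WIM diverges like
$$K(\sigma)=\sqrt{2\pi^3}\,\frac{\sigma^3}{h}\,e^{h^2/8\sigma^2},$$
and they identified the rescaled limit. They left open both the case of higher-dimensional sample spaces and the convergence of the WIM geometry to the Wasserstein geometry of densities. One question lies behind both problems: *when does the geometry defined by the WIM of a GMM agree with the Wasserstein geometry of the densities that it represents?*

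We answer this question with a bound that holds in every dimension and at every variance. Let $\Lambda\subset\mathbb R^n$ be a finite set of means, and let $\gamma_a$ be the density of $\mathcal N(a,\sigma^2I_n)$. The model is
$$\Theta=\Big\{p\in[0,1]^\Lambda:\ \sum_a p_a=1\Big\},\qquad p\mapsto\rho_p=\sum_{a\in\Lambda}p_a\gamma_a .$$
Write $d_W$ for the geodesic distance of the WIM on $\Theta$. Define the *gap* of the model by
$$H=\max_{z\in\operatorname{conv}\Lambda}\operatorname{dist}(z,\Lambda).$$

**Theorem 1 (Informal statement).** *If $H\le\sigma$, then*
$$W_2(\rho_p,\rho_q)\le d_W(p,q)\le Cn^4\,W_2(\rho_p,\rho_q)\qquad\text{for all }p,q\in\Theta,$$
*where $C$ is absolute. For larger gaps, the worst ratio grows like $e^{H^2/4\sigma^2}$, up to polynomial factors.*

The precise statement is Theorem 2. On the lattice of [15] we have $H=h/2$, so $e^{H^2/4\sigma^2}$ is the exponential part of $\sqrt{K(\sigma)}$. Thus the barrier found by Li and Zhao is, at the exponential scale, the worst possible for a given gap in any dimension.

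When the means are unrestricted, there is no such barrier. Any two Gaussian mixtures are joined by a curve of Gaussian mixtures of length at most $Cn^4W_2$ (Theorem 7). The best constant tends to infinity with $n$ (Theorem 9). On cubic lattices, $d_W$ converges to $W_2$ after division by an explicit factor, which interpolates between $1$ and $\sqrt{K(\sigma)}/h$ (Theorem 10).

A different geodesic distance on GMMs was introduced by Chen, Georgiou and Tannenbaum [4] and by Delon and Desolneux [6]; see also [8]. For a common covariance, it is the Wasserstein distance between the mixing measures. It agrees with $W_2$ up to an additive error of order $\sigma\sqrt n$, but not up to a constant factor.

The quantity $W_2(\rho_p,\rho_q)$ is known as the Gaussian-smoothed Wasserstein distance [12, 16]. Its asymptotics for a fixed pair of measures were found in [3] as $\sigma\to\infty$ and in [7] as $\sigma\to0$. Upper bounds by negative Sobolev norms appear in [16, 17]. These correspond to straight segments in $\Theta$, and they can overestimate $W_2$ by an exponential factor. We know of no earlier multiplicative comparison of $d_W$ with $W_2$ that is uniform in $\operatorname{diam}(\Lambda)/\sigma$, even on the line.

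Continuum limits of transport metrics on graphs were established in [9, 10, 11]. Our proof of Theorem 10 uses the regularization strategy of those papers and the classical corrector of one-dimensional homogenization. The proof of Theorem 2 starts from the pointwise description of Sobolev functions by maximal functions; see Hajłasz [13], and [1] for Gaussian measures. Its main new ingredient is a pointwise inequality across the valley between two components, in which a small third component serves as a bridge.

Section 2 proves the comparison theorem. Section 3 extends it to arbitrary mixing measures and gives the lower bounds. Section 4 treats the continuum limit, and Section 5 lists remaining questions.

## 2. Comparison of the pullback and Wasserstein distances in Gaussian mixture models

Throughout, $C$ denotes an absolute constant that may change from line to line. We identify $p\in\Theta$ with the mixing measure $\sum p_a\delta_a$. Thus $W_2(p,q)$ is the distance between mixing measures, and $W_2(\rho_p,\rho_q)\le W_2(p,q)$.

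### 2.1. The information matrix and its geodesic distance

A *test function* is a bounded Lipschitz function $\phi$ on $\mathbb R^n$. We write
$$\phi_a=\int\phi\,\gamma_a,\qquad \mathcal E_a=\mathcal E_a(\phi)=\int|\nabla\phi|^2\gamma_a .$$

**Definition (WIM and pullback distance).** For $p\in[0,\infty)^\Lambda$ and $v\in\mathbb R^\Lambda$ with $\sum v_a=0$, set
$$\|v\|_p^2=\sup_\phi\Big\{2\sum_a v_a\phi_a-\sum_a p_a\mathcal E_a(\phi)\Big\}. \tag{1}$$
The distance $d_W(p,q)$ is the infimum of $\int_0^1\|\dot p(t)\|_{p(t)}\,dt$ over absolutely continuous curves in $\Theta$ from $p$ to $q$.

Equivalently, $\|v\|_p$ is the supremum of $\sum v_a\phi_a$ subject to $\sum p_a\mathcal E_a\le1$. In the interior of $\Theta$, formula (1) is the quadratic form of the WIM. For $n=1$ it equals $\int\big(\int_{-\infty}^x\sum v_a\gamma_a\big)^2/\rho_p\,dx$, which is the formula used in [15].

By [2, Theorem 8.3.1], $\|\dot p\|_p$ is the metric speed of $\rho_{p(t)}$ in Wasserstein space. Hence
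$$W_2(\rho_p,\rho_q)\le d_W(p,q).$$

We use two elementary consequences of (1).

*Segments.* The norm decreases as $p$ increases, and $\|v\|_{\lambda p}=\lambda^{-1/2}\|v\|_p$. So the curve $\cos^2(\pi t/2)\,p+\sin^2(\pi t/2)\,q$ has speed at most $\pi\|p-q\|_{p+q}$. In particular,
$$d_W(p,q)\le\pi\|p-q\|_{p+q}. \tag{2}$$

*Superposition.* The expression (1) is jointly convex in $(p,v)$. Suppose each pair $\delta_a,\delta_b$ is joined in unit time by a curve of speed at most $L|a-b|$. Averaging these curves over an optimal plan gives
$$d_W(p,q)\le L\,W_2(p,q). \tag{3}$$

### 2.2. The comparison theorem

**Theorem 2.** *For every $n\ge1$, $\sigma>0$, finite set $\Lambda\subset\mathbb R^n$ and $p,q\in\Theta$,*
$$W_2(\rho_p,\rho_q)\le d_W(p,q)\le C\Big(n+\frac{H^2}{\sigma^2}\Big)^4e^{H^2/4\sigma^2}\,W_2(\rho_p,\rho_q).$$

**Remark.** Every upper bound for $W_2$ therefore transfers to the WIM geometry, uniformly in the number of components. Examples are transport-entropy inequalities and sampling rates. Likewise, a function on $\Theta$ with bounded natural gradient is Lipschitz for $W_2$.

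By scaling we take $\sigma=1$ until Section 4. Put
$$\Gamma=e^{H^2/4},\qquad T=C_0(n+H^2),$$
where $C_0\ge16$ is a large absolute constant fixed in Lemma 6.

The following example explains the construction; it is not used in the proof. Take two equal components at $\pm D$ on the line, with $D$ large. Transfer the mass $\varepsilon=\mathbb P(\mathcal N(0,1)>D-r)$ from one to the other, where $1/D\ll r\ll1$. Optimal transport moves this mass across a valley of width about $r$, so $W_2$ has order $r\sqrt\varepsilon$.

Moving a small component all the way costs about $D\sqrt\varepsilon$. The straight segment in $\Theta$ costs about $\sqrt\varepsilon\,e^{rD/2}/D$. Both are too expensive. An efficient curve first grows a component of mass $\varepsilon/r$ in the valley, and then sends the flux through it.

In general we build a curve with three legs,
$$p\ \xrightarrow{\ \text{reweight}\ }\ \tilde p\ \xrightarrow{\ \text{move}\ }\ \tilde q\ \xrightarrow{\ \text{reweight}\ }\ q .$$
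Their costs are controlled by two propositions.

**Proposition 3 (Moving).** *For all $p,q\in\Theta$, we have $d_W(p,q)\le C(1+H)\,\Gamma\,W_2(p,q)$.*

**Proposition 4 (Reweighting).** *Let $p,q\in\Theta$ and $W=W_2(\rho_p,\rho_q)$. There are $\tilde p,\tilde q\in\Theta$ such that*
$$\|\tilde p-p\|_{p+\tilde p}+\|\tilde q-q\|_{q+\tilde q}\le CT^3\Gamma W,\qquad W_2(\tilde p,\tilde q)\le CT^{7/2}W .$$

*Proof of Theorem 2.* Apply (2) to the first and last legs, and Proposition 3 to the middle leg. Since $1+H\le C\sqrt T$, the total length is at most $CT^4\Gamma W$. ∎

### 2.3. Moving the components

*Proof of Proposition 3.* Let $|a-b|=2D$. Use a coordinate $s$ along $b-a$, centered at the midpoint. Let $\varphi$ be the standard normal density on $\mathbb R$, and let $\gamma'$ be the common Gaussian factor in the other directions. With $F(s)=\int_{-D}^D\varphi(s-t)\,dt$, we have $\phi_b-\phi_a=\int\partial_s\phi\,F\gamma'$. Cauchy–Schwarz gives
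$$\|\delta_a-\delta_b\|^2_{\delta_a+\delta_b}\le\int_{\mathbb R}\frac{F(s)^2\,ds}{\varphi(s+D)+\varphi(s-D)}\le C\min(D^2,1)\,e^{D^2/2}. \tag{4}$$
For $D\le1$, the last bound follows from $F\le CD\,(\varphi(s+D)+\varphi(s-D))$. For $D>1$, use $F\le1$ on $[-D,D]$ and $F\le C\varphi(|s|-D)$ outside that interval.

If $D\le1$, the segment from $\delta_a$ to $\delta_b$ has speed at most $C|a-b|$. Otherwise, divide $[a,b]$ into $k=\lceil(1+H)|a-b|\rceil$ equal parts and replace each division point by a nearest point of $\Lambda$. Consecutive points are at distance at most $2H+1/(1+H)$, so the norm in (4) is at most $C\Gamma$ for each consecutive pair. Traversing each segment in time $1/k$ gives speed at most $C\Gamma k$. Now apply (3). ∎

### 2.4. Pointwise estimates

Fix a test function $\phi$. We use the Gaussian Poincaré inequality and its weighted form:
$$\int(\phi-\phi_a)^2\gamma_a\le\mathcal E_a,\qquad \int|z-a|^2(\phi-\phi_a)^2\gamma_a\le(2n+4)\,\mathcal E_a . \tag{5}$$
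The second follows from the first, Young's inequality, and the identity $\int|z|^2u^2\gamma_0=\int(nu^2+2u\,z\cdot\nabla u)\gamma_0$.

Write $[f]_O$ for the Lebesgue average of $f$ over a set $O$. We also use Stein's theorem [19]: the maximal operator $\mathsf Mf(x)=\sup_{R>0}[\,|f|\,]_{B(x,R)}$ is bounded on $L^2(\mathbb R^n)$ by a constant independent of $n$.

**Lemma 5 (One component).** *For each $a$ there is a Borel function $S_a\ge0$, depending on $\phi$, such that*
$$\int S_a^2\gamma_a\le Cn\,\mathcal E_a$$
*and the following statements hold for every $x\in\mathbb R^n$. Here $A=|x-a|$ and $u=\phi-\phi_a$.*

*(i) $(1+A)\,|u(x)|\le S_a(x)$.*

*(ii) If $0<R\le1$ and $RA\le1$, then $[\,|\phi-\phi(x)|\,]_{B(x,R)}\le RS_a(x)$.*

*(iii) If $0<R\le1$ and $O=\{z\in B(x,R):\langle z-x,x-a\rangle\le0\}$, then $[\,|\phi-\phi(x)|\,]_O\le3RS_a(x)$.*

*(iv) Let $x'$ be the projection of $x$ onto a closed convex set containing $a$. Let $e$ be any unit vector with $x'-a=|x'-a|\,e$, and put $s=\langle z-x',e\rangle$. Then*
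$$\int_{s\le0}u(z)^2\exp\Big(\frac{A|s|}{8}-\frac34|z-x'|^2\Big)dz\le\frac{C^n\,S_a(x)^2}{(1+A)^3}.$$

*Proof.* Translate so that $a=0$. Set $G=|\nabla\phi|+(1+|z|)|u|$. By (5), $\int G^2\gamma_0\le Cn\,\mathcal E_0$. We take
$$S_0(x)=(1+|x|)|u(x)|+S'(x)+S''(x),$$
with $S'$ and $S''$ defined below. Statement (i) is then immediate.

*The function $S'$.* On the shell $k\le|x|^2<k+1$, where $k=0,1,\dots$, define
$$S'(x)=\mathsf M\big(G\,1_{\{|z|^2\le k+4\}}\big)(x).$$
Stein's theorem and a geometric sum give
$$\int S'^2e^{-|x|^2/2}dx\le C\sum_ke^{-k/2}\int_{|z|^2\le k+4}G^2\,dz\le C\int G^2e^{-|z|^2/2}dz .$$

In case (ii), $|z|^2\le A^2+3$ on $B(x,R)$. Integrating along rays from $x$, we get
$$[\,|\phi-\phi(x)|\,]_{B(x,R)}\le R\int_0^1[\,|\nabla\phi|\,]_{B(x,tR)}\,dt\le RS'(x).$$
This also proves (iii) when $RA\le1$, because $O$ contains half of the ball. If $RA>1$, then on $O$ we have $|z|^2\le A^2+1$ and $1+|z|\ge A>1/R$. Hence $[\,|u|\,]_O\le R[G]_O\le2RS'(x)$. Adding (i) proves (iii).

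*The function $S''$.* With $P=|x|^2-|z|^2$, define
$$S''(x)^2=C_1^{-n}(1+|x|)\int G(z)^2\exp\Big(\frac P2-\frac{|P|}8-\frac{|z-x|^2}{64}\Big)dz .$$
Surface area is monotone under inclusion of convex bodies. So the part of any sphere inside $B(z,t)$ has area at most that of $\partial B(z,t)$. Consequently, the integral of $e^{-|z-x|^2/64}$ over any sphere is at most
$$\int_{\mathbb R^n}\frac{|w|}{32}\,e^{-|w|^2/64}\,dw\le C^n .$$
Also, $\int_0^\infty(1+R)\,e^{-|R^2-|z|^2|/8}\,dR\le18$ for every $z$. Since $\gamma_0(x)e^{P/2}=\gamma_0(z)$, Fubini's theorem and polar coordinates in $x$ give $\int S''^2\gamma_0\le\int G^2\gamma_0$, for a suitable absolute constant $C_1$.

To prove (iv), let $t=|x'|$ and $w=z-x'$. The projection property gives $A^2-t^2\ge|x-x'|^2$. On $\{s\le0\}$ we have
$$P=Q-|w|^2,\qquad\text{where}\quad Q=A^2-t^2+2t|s|\ge|x-x'|^2 .$$
It follows that
$$\frac P2-\frac{|P|}8\ge\frac38Q-\frac58|w|^2,\qquad |z-x|^2\le2(Q+|w|^2).$$
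By concavity in $t\in[0,A]$, we have $Q\ge\min(A^2,2A|s|)$. Hence $Q+|w|^2\ge2A|s|$. Combining these bounds,
$$\frac P2-\frac{|P|}8-\frac{|z-x|^2}{32}\ \ge\ \frac5{16}Q-\frac{11}{16}|w|^2\ \ge\ \frac{A|s|}8-\frac34|w|^2 .$$
Finally,
$$(1+A)^2u(z)^2\le(1+|z-x|)^2G(z)^2\le Ce^{|z-x|^2/64}G(z)^2 .$$
Inserting the last two displays in the definition of $S''$ proves (iv). ∎

Next consider a particle that leaves the point $x$ in component $a\in\Lambda$ and arrives at the point $y$ in component $b\in\Lambda$. Set
$$r=|x-y|,\qquad R=(n+1)r,\qquad \ell=TR,\qquad S=S_a(x)+S_b(y).$$
Call $(a,x,y,b)$ *short* if $\ell\le1/(2+2H)$. Call it *steep* if $R|x-a|>1$ and $R|y-b|>1$. Let $\Pi$ denote the projection onto $\operatorname{conv}\Lambda$.

**Lemma 6 (Two components).** *If $C_0$ is large enough, the following statements hold. The points $c$ and the number $\lambda$ are chosen measurably and do not depend on $\phi$.*

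*(a) If $(a,x,y,b)$ is short and not steep, then $|\phi(x)-\phi(y)|\le6RS$.*

*(b) If it is short and steep, there are $c\in\Lambda$ and $\lambda\in[0,1]$ such that*
$$|\phi(x)-\phi(y)|+\frac1\ell\,\big|\phi_c-\lambda\phi_a-(1-\lambda)\phi_b\big|\le C\,\Gamma\,\ell\,\Big(S+\sqrt{\mathcal E_c/\ell}\Big).$$

*(c) For every $(a,x)$ there is $c=c(a,x)\in\Lambda$ with $|c-\Pi x|\le T$ and*
$$|\phi_c-\phi_a|\le2\big(S_a(x)+\sqrt{\mathcal E_c}\big).$$

In (b), the component at $c$ is the bridge. It will receive mass $1/\ell$ per unit of transported mass, taken from $a$ and $b$ in the proportions $\lambda$ and $1-\lambda$.

*Proof.* Ties between nearest points of $\Lambda$ are broken by a fixed ordering. We use the inequality
$$\tfrac34|z-w|^2\le\tfrac78|z-c|^2+6|w-c|^2 . \tag{6}$$

(a) We may assume $r>0$ and, by symmetry, $R|x-a|\le1$. Let $O$ be the set in Lemma 5(iii) for $(b,y)$, with radius $nr$. It is contained in $B(x,R)$ and has at least $\frac12(1+1/n)^{-n}\ge\frac16$ of its volume. Average the inequality
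$$|\phi(x)-\phi(y)|\le|\phi-\phi(x)|+|\phi-\phi(y)|$$
over $O$, and use Lemma 5(ii) and (iii).

(b) Let $x',y'$ be the projections of $x,y$ onto the segment $[a,b]$, so that $|x'-y'|\le r$. Let $e$ be the direction of $b-a$, or a fixed unit vector if $a=b$. Let $c\in\Lambda$ be nearest to $x'$. Then $|c-x'|\le H$ and $|c-y'|\le H+1$.

Write $z=x'+se+\zeta$ with $\zeta\perp e$, and set
$$\lambda=\int_{s<0}\gamma_c,\qquad u=\begin{cases}\phi-\phi_a,&s<0,\\ \phi-\phi_b,&s>0.\end{cases}$$
Thus $\int u\,\gamma_c=\phi_c-\lambda\phi_a-(1-\lambda)\phi_b$.

*Outside the slab $|s|<\ell$.* Apply Lemma 5(iv) to $(a,x)$ with the vector $e$, and to $(b,y)$ with the vector $-e$. For $|s|\ge\ell$,
$$\frac{|s|-r}{8R}\ge\frac{|s|}{16R}+\frac T{16}-1 .$$
Steepness and (6) therefore give
$$\int_{|s|\ge\ell}u^2\exp\Big(\frac{|s|}{16R}-\frac78|z-c|^2\Big)dz\le C^n\,e^{6(H+1)^2-T/16}\,R^3S^2 .$$
On the other hand,
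$$\int\exp\Big(-\frac{|s|}{16R}+\frac78|z-c|^2\Big)\gamma_c^2\,dz\le C^nR .$$
If $C_0$ is large enough, Cauchy–Schwarz yields
$$\int_{|s|\ge\ell}|u|\,\gamma_c\le e^{-H^2/2}R^2S . \tag{7}$$

*Inside the slab.* Factor $\gamma_c=g(s)\gamma'(\zeta)$, where $g$ is a normal density of variance one with mean in $[-H,H]$. Then $e^{-H^2/2}/\sqrt{2\pi}\le g(0)\le1$. By shortness, $g(s)/g(0)$ lies between two positive absolute constants for $|s|\le2\ell$. Hence
$$I:=\int_{|s|\le2\ell}|\nabla\phi|\,\gamma_c\le C\sqrt{\ell\,g(0)\,\mathcal E_c}\,.$$
Put $V(\zeta)=\int_{-2\ell}^{2\ell}|\nabla\phi|(s,\zeta)\,ds$. For $0<\pm s<\ell$ and almost every $\zeta$,
$$|u(s,\zeta)|\le|u(s\pm\ell,\zeta)|+V(\zeta).$$
Integrating against $\gamma_c$ and adding (7), we obtain
$$\int|u|\,\gamma_c\le C(R^2S+\ell I)\le C\ell^2\Big(S+\sqrt{\mathcal E_c/\ell}\Big).$$
This bounds the second term in (b).

*Across the slab.* For $-2\ell\le s\le-\ell$ and almost every $\zeta$,
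$$|\phi_a-\phi_b|\le|u(s,\zeta)|+|u(s+3\ell,\zeta)|+V(\zeta).$$
Integration against $\gamma_c$ over this layer gives
$$\ell\,g(0)\,|\phi_a-\phi_b|\le C\big(e^{-H^2/2}R^2S+\ell I\big).$$
Thus $|\phi_a-\phi_b|\le C(RS+\Gamma\sqrt{\ell\,\mathcal E_c})$. By Lemma 5(i) and steepness, $|\phi(x)-\phi_a|+|\phi(y)-\phi_b|\le RS$. This proves (b).

(c) Let $x'=\Pi x$. If $|x'-a|\le T$, take $c=a$. Otherwise, let $e$ be the direction of $x'-a$ and put $s=\langle z-x',e\rangle$. The point $x'-(H+1)e$ lies in $\operatorname{conv}\Lambda$; let $c\in\Lambda$ be nearest to it. Then $|c-x'|\le2H+1\le T$, and the half-space $\{s\le-1\}$ has $\gamma_c$-measure at least $1/2$.

Since $|x-a|>T$, Lemma 5(iv), inequality (6) and Cauchy–Schwarz give
$$\Big(\int_{s\le-1}|\phi-\phi_a|\,\gamma_c\Big)^2\le C^n\,e^{6(2H+1)^2-T/8}\,S_a(x)^2\le S_a(x)^2$$
for large $C_0$. By (5), $\int|\phi-\phi_c|\,\gamma_c\le\sqrt{\mathcal E_c}$. The claim follows by integrating $|\phi_c-\phi_a|\le|\phi-\phi_a|+|\phi-\phi_c|$ against $\gamma_c$ over the half-space. ∎

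### 2.5. Reweighting the components

*Proof of Proposition 4.* Let $(X,Y)$ be an optimal coupling of $\rho_p$ and $\rho_q$. Draw component labels $\mathsf a$ for $X$ and $\mathsf b$ for $Y$ from their posterior distributions. Then $\mathsf a\sim p$, and $X$ has density $\gamma_a$ given $\mathsf a=a$. The same holds for $(\mathsf b,Y)$ and $q$. The quantities $r,R,\ell,S$ are now random, and
$$(\mathbb E\,\ell^2)^{1/2}=T(n+1)W\le T^2W. \tag{8}$$

*Step 1: selecting the mass to be moved.* Start with the event $\mathcal F_0$ that $(\mathsf a,X,Y,\mathsf b)$ is not short, and enlarge it to an event $\mathcal F$ as follows. Whenever some $a$ satisfies
$$0<\mathbb P(\mathsf a=a,\ \mathcal F^c)<p_a/4,$$
add $\{\mathsf a=a\}$ to $\mathcal F$. Do the same for $\mathsf b$ and $q$. The process stops after at most $2|\Lambda|$ steps.

Each step adds probability at most $p_a/4$ or $q_b/4$. The removed labels on either side have total weight at most the final value of $\mathbb P(\mathcal F)$. Hence $\mathbb P(\mathcal F)\le\mathbb P(\mathcal F_0)+\frac12\mathbb P(\mathcal F)$. By (8) and Markov's inequality,
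$$\mathbb P(\mathcal F)^{1/2}\le C(1+H)T^2W\le CT^{5/2}W. \tag{9}$$
Let $p'_a=\mathbb P(\mathsf a=a,\mathcal F^c)$ and $q'_b=\mathbb P(\mathsf b=b,\mathcal F^c)$. By construction,
$$p'_a\in\{0\}\cup[p_a/4,\,p_a],\qquad q'_b\in\{0\}\cup[q_b/4,\,q_b]. \tag{10}$$

*Step 2: the intermediate mixtures.* Let $\mathcal B\subset\mathcal F^c$ be the event on which the quadruple is also steep. With $c,\lambda$ from Lemma 6(b), define
$$\beta=\mathbb E\big[\ell^{-1}\delta_c;\ \mathcal B\big],\qquad \alpha=\mathbb E\big[\ell^{-1}\big(\lambda\delta_{\mathsf a}+(1-\lambda)\delta_{\mathsf b}\big);\ \mathcal B\big].$$
On $\mathcal B$ we have $1/\ell<|X-\mathsf a|/T$. Therefore
$$\mathbb E[\ell^{-1};\ \mathcal B,\ \mathsf a=a]\le p_a\sqrt n/T\le p_a/16,$$
and this expectation vanishes if $p'_a=0$. The same holds for $\mathsf b$. By (10), $\alpha\le(p'+q')/4$.

The vectors $\alpha$ and $\beta$ have equal total mass. So
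$$m=\tfrac12(p'+q')-\alpha+\beta\ \ge\ \tfrac14(p'+q')+\beta \tag{11}$$
is nonnegative and has total mass $\mathbb P(\mathcal F^c)$. Using Lemma 6(c), define
$$\tilde p=m+\mathbb E[\delta_{c(\mathsf a,X)};\ \mathcal F],\qquad \tilde q=m+\mathbb E[\delta_{c(\mathsf b,Y)};\ \mathcal F].$$
Both belong to $\Theta$. Since $\Pi$ is 1-Lipschitz, (9) gives
$$W_2(\tilde p,\tilde q)^2\le\mathbb E[(r+2T)^2;\ \mathcal F]\le CT^7W^2 .$$

*Step 3: the cost of reweighting.* By symmetry it suffices to bound $\|\tilde p-p\|_{p+\tilde p}$. Let $\phi$ satisfy $\sum(p_a+\tilde p_a)\mathcal E_a\le1$. From (10), (11) and the definition of $\tilde p$,
$$\sum_ap_a\mathcal E_a\le1,\qquad\sum_{b:\,q'_b>0}q_b\mathcal E_b\le16,\qquad \mathbb E[\mathcal E_c/\ell;\ \mathcal B]\le1,\qquad \mathbb E[\mathcal E_{c(\mathsf a,X)};\ \mathcal F]\le1 .$$
Lemma 5 then gives $\mathbb E\,S_{\mathsf a}(X)^2\le Cn$ and $\mathbb E[S^2;\mathcal F^c]\le Cn$. We have the identity
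$$\begin{aligned}\sum_a(\tilde p_a-p_a)\phi_a={}&\mathbb E[\phi_{c(\mathsf a,X)}-\phi_{\mathsf a};\ \mathcal F]\\&+\tfrac12\,\mathbb E[\phi(Y)-\phi(X);\ \mathcal F^c]+\mathbb E\big[\ell^{-1}\big(\phi_c-\lambda\phi_{\mathsf a}-(1-\lambda)\phi_{\mathsf b}\big);\ \mathcal B\big]\\&+\tfrac12\,\mathbb E[\phi(X)-\phi_{\mathsf a};\ \mathcal F^c]-\tfrac12\,\mathbb E[\phi(Y)-\phi_{\mathsf b};\ \mathcal F^c].\end{aligned}$$

By Lemma 6(c), Cauchy–Schwarz and (9), the first line is at most $C\sqrt{n\,\mathbb P(\mathcal F)}\le CT^3W$.

By Lemma 6(a), Lemma 6(b) and (8), the second line is at most
$$C\Gamma\,\mathbb E\Big[\ell\Big(S+1_{\mathcal B}\sqrt{\mathcal E_c/\ell}\Big);\ \mathcal F^c\Big]\le C\Gamma\sqrt n\,T^2W .$$

For the third line, note that $\phi(Y)-\phi_{\mathsf b}$ has mean zero given $\mathsf b$. Hence
$$\mathbb E[\phi(Y)-\phi_{\mathsf b};\ \mathcal F^c]=-\mathbb E[\phi(Y)-\phi_{\mathsf b};\ \mathcal F,\ q'_{\mathsf b}>0].$$
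By Cauchy–Schwarz and (5), this has absolute value at most $4\,\mathbb P(\mathcal F)^{1/2}$. The term with $X$ is bounded in the same way.

The three lines sum to at most $CT^3\Gamma W$. Since $\tilde p$ does not depend on $\phi$, this is the required bound. ∎

## 3. Generalization and sharpness of the comparison

### 3.1. Arbitrary mixing measures

Let $\mathcal M_n=\{\mu*\gamma_0:\mu\in\mathcal P_2(\mathbb R^n)\}$. This class contains every finite Gaussian mixture whose covariances are all at least $\sigma^2I_n$. Let $\mathcal D_n$ be the infimum of the constants $L$ such that any $\rho_0,\rho_1\in\mathcal M_n$ are joined, inside $\mathcal M_n$, by a curve of Wasserstein length at most $L\,W_2(\rho_0,\rho_1)$. By scaling, $\mathcal D_n$ does not depend on $\sigma$.

**Theorem 7.** *We have $\mathcal D_n\le Cn^4$. Thus the Gaussian-smoothed Wasserstein distance on $\mathcal P_2(\mathbb R^n)$ is equivalent to its induced length metric, uniformly in $\sigma$.*

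*Proof.* Suppose first that both mixing measures are finitely supported. Let $\Lambda$ consist of their atoms and a finite 1-net of the convex hull of those atoms. Then $H\le1$, and Theorem 2 applies.

In general, fix $\eta>0$ and choose finitely supported measures $\mu_i^k$ with $W_2(\mu_i^k,\mu_i)\le\eta2^{-k}$, for $i=0,1$ and $k\ge0$. Join $\mu_0^0*\gamma_0$ to $\mu_1^0*\gamma_0$, and join consecutive approximations on each side. The concatenation extends continuously to the two endpoints. Its length is at most $Cn^4(W_2(\rho_0,\rho_1)+\eta)$. ∎

### 3.2. The gap factor

**Proposition 8.** *If $\Lambda$ lies on a line and has at least two points, then*
$$\sup_{p\ne q}\frac{d_W(p,q)}{W_2(\rho_p,\rho_q)}\ge C^{-1}(1+H)^{-3/2}e^{H^2/4}.$$

So on the line, Theorem 2 is sharp up to a polynomial in $H/\sigma$ for every choice of means.

*Proof.* We may assume $H\ge3$. Take adjacent means $a,b$ at distance $2H$. Let $s$ be the coordinate along $b-a$, centered at their midpoint, and let $\phi=\max(-1,\min(1,Hs))$. Then $\phi_b-\phi_a\ge1$, while $\mathcal E_c\le CHe^{-H^2/2}$ for every $c\in\Lambda$. Along any curve,
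$$\frac d{dt}\sum_cp_c\phi_c\le C\sqrt H\,e^{-H^2/4}\,\|\dot p\|_p .$$
Hence $d_W(\delta_a,\delta_b)\ge C^{-1}H^{-1/2}e^{H^2/4}$, whereas $W_2(\gamma_a,\gamma_b)=2H$. ∎

### 3.3. The dimension factor

**Theorem 9.** *We have $\mathcal D_n\to\infty$. In particular, Theorem 2 cannot hold with a constant independent of $n$, even when $H\le\sigma$.*

The example consists of two nearby layers that exchange mass through a narrow window. A Gaussian bridge between the layers cannot be confined to that window.

*Proof.* Fix $L\ge1$. We work in $\mathbb R\times\mathbb R^m$, and $\varphi$ again denotes the standard normal density.

*The window.* Let $M=25L^2$ and $f_0=M(1_{[0,1/M]}-1_{[3,3+1/M]})$. By Wiener's theorem [18, Chapter 9], the translates of $\varphi$ span a dense subspace of $L^1(\mathbb R)$. So there is a finite linear combination $f$ of these translates with $\int f=0$ and $\|f-f_0\|_1\le1/2$. It is a positive multiple of $\alpha-\alpha'$ for some $\alpha,\alpha'\in\mathcal M_1$.

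Choose a smooth $\psi$ supported in $[-1/M,2/M]$, with $0\le\psi\le\sqrt M/2$ and $\psi=\sqrt M/2$ on $[0,1/M]$. Then $\int\psi f\ge\sqrt M/4$ and $\|f\|_1\le5/2$. With $\tau=\frac12\|\alpha-\alpha'\|_1$, we obtain
$$\int\psi\,(\alpha-\alpha')\ge L\tau,\qquad \sup_a\int\psi(s)^2\varphi(s-a)\,ds\le1 . \tag{12}$$
Fix $r,\eta\in(0,1/4)$ so small that $r\|\psi'\|_\infty+5\sqrt\eta\le\sqrt{L\tau}$.

*The layers.* We claim that for all large $m$ there are $\nu_\pm\in\mathcal M_m$ and a smooth 1-Lipschitz function $V$ with
$$W_2(\nu_+,\nu_-)\le Cr,\qquad \nu_\pm(\pm V\le r/2)\le\eta . \tag{13}$$
Let $g$ be the density of $\mathcal N(0,2)$, and set
$$k=\frac2{r\sqrt\eta},\qquad \omega=\int g(s)\sin^2(ks)\,ds\ge\frac14,\qquad \varepsilon=\frac{rk}{\omega\sqrt m}.$$
The function $g_\pm(s)=g(s)(1\pm\varepsilon\sin ks)$ is the convolution of $\varphi$ with $\varphi(a)(1\pm\varepsilon e^{k^2}\sin2ka)$. For large $m$, it therefore belongs to $\mathcal M_1$ and is at least $g/2$. Put
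$$\nu_\pm=g_\pm^{\otimes m},\qquad V(z)=\frac1{k\sqrt m}\sum_{i=1}^m\sin kz_i .$$
Under $\nu_\pm$, the function $V$ has mean $\pm r$ and variance at most $k^{-2}$. Chebyshev's inequality gives the second part of (13).

If $\int\phi g=0$, integration by parts and a rescaled form of (5) give
$$\int\phi\,g\sin ks=\frac1k\int\Big(\phi'-\frac{s\phi}2\Big)g\cos ks\le\frac Ck\|\phi'\|_{L^2(g)} .$$
So the linear interpolation from $g_-$ to $g_+$ has Wasserstein length at most $C\varepsilon/k$. Taking products gives the first part of (13).

*The two mixtures.* Define
$$\rho_0=\tfrac12(\alpha'\otimes\nu_++\alpha\otimes\nu_-),\qquad \rho_1=\tfrac12(\alpha\otimes\nu_++\alpha'\otimes\nu_-).$$
Leave the part $\frac12\min(\alpha,\alpha')\otimes(\nu_++\nu_-)$ in place, and transport the rest in the second variable only. This shows that
$$W_2(\rho_0,\rho_1)\le Cr\sqrt\tau .$$

Now let $(\rho_t)$ be a curve in $\mathcal M_{m+1}$ from $\rho_0$ to $\rho_1$, of finite length $d$. Since $W_2(\rho_t,\rho_0)\le d$, property (13) and Markov's inequality give
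$$\rho_t(|V|\le r/4)\le\eta+16d^2/r^2 .$$
Choose a smooth function $\chi:\mathbb R\to[-1,1]$ with $|\chi'|\le5$ and $\chi(t)=\operatorname{sign}t$ for $|t|\ge1/4$. Let $\Phi(s,z)=\psi(s)\chi(V(z)/r)$. By (12) and (13),
$$\int\Phi\,(\rho_1-\rho_0)\ge L\tau/2 .$$
Every Gaussian component of $\rho_t$ is a product measure. The second bound in (12) therefore gives
$$\int|\nabla\Phi|^2\rho_t\le\|\psi'\|_\infty^2+\frac{25}{r^2}\,\rho_t(|V|\le r/4).$$
Testing the continuity equation of the curve [2, Theorem 8.3.1] against $\Phi$, we obtain
$$\frac{L\tau}2\le\big(r\|\psi'\|_\infty+5\sqrt\eta\big)\frac dr+20\Big(\frac dr\Big)^2\le\sqrt{L\tau}\,\frac dr+20\Big(\frac dr\Big)^2 .$$
Hence $d\ge r\sqrt{L\tau}/8$. Thus $\mathcal D_{m+1}\ge\sqrt L/C$ for all large $m$, and $L$ was arbitrary. ∎

## 4. The continuum limit of lattice models

We now restore $\sigma$ and take $\Lambda=h\mathbb Z^n\cap[0,1]^n$, where $1/h$ is an integer. In this section $\varphi$ is the density of $\mathcal N(0,\sigma^2)$, and $\varphi_k(s)=\varphi(s-kh)$. Define
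$$\vartheta=h\sum_{k\in\mathbb Z}\varphi_k,\qquad \kappa=\frac1h\int_0^h\frac{ds}{\vartheta(s)} .$$

**Theorem 10.** *Fix $n$. As $h+\sigma\to0$, with no restriction on $h/\sigma$,*
$$\sup_{p,q\in\Theta}\big|\kappa^{-1/2}d_W(p,q)-W_2(p,q)\big|\longrightarrow0 .$$
*In particular, $(\Theta,\kappa^{-1/2}d_W)$ converges to $(\mathcal P([0,1]^n),W_2)$ in the Gromov–Hausdorff sense.*

**Remark.** The number $\kappa$ is a continuous function of $h/\sigma$, and it exceeds $1$ by Jensen's inequality. It tends to $1$ as $h/\sigma\to0$. As $h/\sigma\to\infty$, the Laplace asymptotics of [15] give $\kappa\sim K(\sigma)/h^2$. So the unscaled distance converges to $W_2$ exactly when $h/\sigma\to0$.

*Proof.* Put $\varepsilon=h+\sigma$. We first record that
$$h\sum_k|s-kh|\,\varphi_k(s)\le C\varepsilon\,\vartheta(s)\qquad\text{for all }s . \tag{14}$$
For $h\le\sigma$, compare both sums with integrals. For $h\ge\sigma$, let $k_0h$ be the lattice point nearest to $s$, and use $\varphi_{k_0\pm j}(s)\le e^{-j(j-1)/2}\varphi_{k_0}(s)$.

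When $h\ge\sigma$, the same comparison gives $\vartheta\le Ch(\varphi_0+\varphi_1)$ on $[0,h]$. For neighboring means, the rescaled integral in (4) is then at most
$$\int_0^h\frac{ds}{\varphi_0+\varphi_1}+C\sigma^2\le Ch^2\kappa .$$
When $h\le\sigma$, it is at most $Ch^2$. Using lattice paths in (3), we get in both cases
$$d_W(p,q)\le C\sqrt{n\kappa}\;W_2(p,q). \tag{15}$$

By compactness, it suffices to consider sequences along which $p\to\mu_0$ and $q\to\mu_1$ weakly, and to prove that $\kappa^{-1/2}d_W(p,q)\to W_2(\mu_0,\mu_1)$. Constants in $O(\cdot)$ may depend on $n$ and on the smooth functions fixed below, but not on $h$ or $\sigma$.

*Lower bound.* Let $\psi(0)=0$ and $\psi'=1/(\kappa\vartheta)$, so that $|\psi(s)-s|\le h$. Periodicity and (14) give
$$\kappa\int\psi'^2\varphi_k=1,\qquad \kappa\int|s-kh|\,\psi'^2\varphi_k\le C\varepsilon .$$
Let $f(t,z)$ be smooth and bounded, with bounded derivatives, and suppose $\partial_tf+\frac12|\nabla f|^2\le0$. Put $\phi(t,z)=f(t,\psi(z_1),\dots,\psi(z_n))$. Uniformly in $t$ and $a\in\Lambda$,
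$$\phi_a=f(t,a)+O(\varepsilon),\qquad(\partial_t\phi)_a=\partial_tf(t,a)+O(\varepsilon),\qquad\kappa\,\mathcal E_a(\phi)=|\nabla f(t,a)|^2+O(\varepsilon).$$
Along a curve in $\Theta$, definition (1) now gives
$$\frac d{dt}\sum_ap_a\phi_a\le\sum_ap_a\Big((\partial_t\phi)_a+\frac\kappa2\mathcal E_a\Big)+\frac{\|\dot p\|_p^2}{2\kappa}\le\frac{\|\dot p\|_p^2}{2\kappa}+O(\varepsilon).$$
Integrating over nearly minimizing curves of constant speed, we find
$$\liminf\frac{d_W(p,q)^2}{2\kappa}\ge\int f(1,\cdot)\,d\mu_1-\int f(0,\cdot)\,d\mu_0 .$$
The supremum of the right side over all such $f$ is $\frac12W_2(\mu_0,\mu_1)^2$. This is the Hamilton–Jacobi form of Kantorovich duality [20], applied to mollified Hopf–Lax solutions.

*Upper bound.* Take a Wasserstein geodesic from $\mu_0$ to $\mu_1$. Contract it slightly toward the center of the cube, mollify it, and mix it with a small amount of the uniform density. This gives a smooth solution of $\partial_t\varrho+\operatorname{div}j=0$ on the cube such that

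- $\varrho>0$, and $j$ is supported in $[2\eta,1-2\eta]^n$ for some $\eta>0$;
- $\iint|j|^2/\varrho\le W_2(\mu_0,\mu_1)^2$;
- the endpoints are as close to $\mu_0,\mu_1$ as we wish.

By (15), it is enough to discretize this curve. Let $p_a(t)$ be the mass of $\varrho_t$ in the Voronoi cell of $a$.

Fix an axis-parallel lattice line with direction $i$, and index its points by $k$. Let $J_k$ be the flux of $j$ through the face between cells $k$ and $k+1$. Put $F_k(s)=\int_{kh}^{(k+1)h}\varphi(s-t)\,dt$. The Cauchy–Schwarz argument for (4), summed over all lines and directions, gives
$$\|\dot p\|_p^2\le\sum_{\text{lines}}\int_{\mathbb R}\frac{(\sum_kJ_kF_k)^2}{\sum_kp_k\varphi_k}\,ds . \tag{16}$$

For small $h$, only lines through the interior of the cube carry flux. We have $\sum_{k\in\mathbb Z}F_k=1$ and $\sum_k|s-kh|F_k\le C\varepsilon$. Together with (14), these give on such a line, for $s\in[\eta,1-\eta]$,
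$$\sum_kJ_kF_k=h^{n-1}\big(j_i+O(\varepsilon)\big),\qquad\sum_kp_k\varphi_k=h^{n-1}\vartheta\,\big(\varrho+O(\varepsilon)\big).$$
The function $1/\vartheta$ has average $\kappa$ on each period. So this interval contributes $\kappa h^{n-1}\big(\int j_i^2/\varrho\,ds+O(\varepsilon)\big)$ to (16).

For $s>1-\eta$ and $J_k\ne0$, we have $F_k(s)\le h\varphi_{k+1}(s)$ and $|J_k|h=O(p_{k+1})$. The integrand in (16) is therefore $O(\sum|J_k|F_k)$, and its integral over this range is $o(h^{n-1})$. The range $s<\eta$ is symmetric.

Summing over the lines and using $\kappa\ge1$, we obtain
$$\kappa^{-1}\|\dot p\|_p^2\le\int\frac{|j|^2}{\varrho}+o(1),$$
uniformly in $t$. Integration in time completes the proof. ∎

## 5. Discussion

Once the means fill their convex hull at the scale of one standard deviation, the WIM of a GMM determines the Wasserstein distance up to a factor depending only on the dimension. This holds for all pairs of mixtures, including those with exponentially small weights or widely separated modes. For arbitrary mixing measures, it gives a dynamic formula for the Gaussian-smoothed Wasserstein distance up to the same factor. On cubic lattices, the large-scale distortion is exactly $\sqrt\kappa$.

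Several questions remain. The growth of $\mathcal D_n$ is not determined: we have shown only that it tends to infinity and is at most $Cn^4$. For $n\ge2$, the gap $H$ controls the worst case, but we have not computed the distortion of each individual set of means. Our curves also use additional components, and it would be useful to know whether two mixtures with $N$ components can always be joined efficiently using $O(N)$ moving components. Finally, the three-leg curves are only approximate geodesics, and the structure of the exact geodesics in $\mathcal M_n$ is open.
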